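# An Elementary Proof of the Error Bound for Likelihood-Based Spectral Clustering of Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cucuringu, Dong and Zhang (2024) bound the number of vertices misclustered by a spectral relaxation of maximum likelihood in the directed stochastic block model. Their proof combines the matrix Bernstein inequality, the Davis–Kahan theorem, Weyl's inequality, an alignment lemma and a $k$-means lemma. We give a self-contained proof of about one page, with a smaller constant. The noise is bounded by sorting the steps of a closed walk according to the edge they use. The errors are counted by pairing each misclustered vertex with a correctly clustered one. The original statement does not say how the output clusters are named. We prove it for all community sizes when each cluster is named after its majority. For one-to-one naming we prove it under a mild size condition, and show that it is false without some such condition.

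**Keywords:** directed graphs, stochastic block model, spectral clustering, trace method, $k$-means.

## 1. Introduction

Communities in a directed network can differ both in how densely they are connected and in which way their edges point. A complex Hermitian matrix records both kinds of information, so its eigenvectors can be used for clustering (Cucuringu et al., 2020). For the directed stochastic block model (DSBM) with two communities, Cucuringu, Dong and Zhang (2024), henceforth CDZ, derive such a matrix from the likelihood. Their main guarantee, Theorem 2 of that paper, bounds the error of $k$-means applied to its top eigenvector.

Their proof, which the revision Zhang et al. (2025) retains, draws on two lines of work. The first is deterministic. The theorems of Davis–Kahan and Weyl control a spectral projector, an alignment lemma converts this into control of the eigenvector, and a lemma of Lei and Rinaldo (2015) handles $k$-means. Yu et al. (2015) offer a shorter route to the eigenvector bound, and we use their idea.

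The second line is matrix concentration, and it carries most of the difficulty. The standard proof of the matrix Bernstein inequality rests on Lieb's concavity theorem (Tropp, 2012). The more elementary route of Tropp (2016) needs symmetrization, a matrix Khintchine inequality and a bound for sums of positive matrices. The trace method (Füredi and Komlós, 1981) needs no matrix analysis, but usually calls for a careful encoding of walks or a comparison with another random matrix (Bandeira and van Handel, 2016). Set partitions are used to bound moments of sparse random graphs by Bauer and Golinelli (2001).

This paper makes three contributions.

1. **Concentration by one count.** We record only which steps of a walk use the same edge. The resulting bound sums to the moment generating function of a centered Poisson variable, and gives exactly the noise threshold of CDZ. The inequality obtained is a special case of Tropp's matrix Bennett bound; the point is its short proof.

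2. **Error count by pairing.** We view the $k$-means cost as a squared distance to a subspace, as is standard (see Meilă, 2006). A pairing of vertices then counts the errors. No projector comparison, phase alignment or tracking of fitted centers is needed.

3. **Scope of the bound.** We show that a condition on community sizes is necessary if the two clusters must receive different names.

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the error bound from two lemmas, and Section 5 discusses conventions. The entire proof of the error bound consists of Section 4.3 and Appendices B.1 and B.2.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the identity and $J$ for the all-one matrix. A *top eigenvector* of a Hermitian matrix is a unit vector maximizing its quadratic form, as in the relaxation (SC-MLE) of CDZ. For unit vectors $\mathbf x,\mathbf y\in\mathbb C^N$,

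$$\operatorname{dist}(\mathbf x,\mathbb C\mathbf y)=\operatorname{dist}(\mathbf y,\mathbb C\mathbf x)=\sqrt{1-|\mathbf x^*\mathbf y|^2}. \tag{1}$$

### 2.2 Directed Stochastic Block Model

A labelling $\sigma\in\{1,2\}^N$ splits the vertices into communities $\mathcal C_1,\mathcal C_2$ of sizes $n_1,n_2\ge1$. Let $p,q,\eta\in(0,1)$. In DSBM$(n_1,n_2,p,q,\eta)$, the pairs of vertices are treated independently.

- A pair inside a community carries an edge with probability $p$, oriented uniformly at random.
- A pair across the communities carries an edge with probability $q$, oriented from $\mathcal C_1$ to $\mathcal C_2$ with probability $1-\eta$.

The adjacency matrix has $A_{jk}=1$ if there is an edge from $j$ to $k$, and $A_{jk}=0$ otherwise. Put $p_{\max}=\max\{p,q\}$ and $n_{\min}=\min\{n_1,n_2\}$.

### 2.3 Problem formulation

The output $\hat\sigma\in\{1,2\}^N$ of $k$-means carries arbitrary labels, so its clusters must be named before errors are counted. We set

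$$l(\sigma,\hat\sigma)=\min_{\pi:\{1,2\}\to\{1,2\}}\#\{j:\pi(\hat\sigma_j)\ne\sigma_j\},$$

which names each cluster after its majority community. Let $l_{\rm perm}$ be the same minimum over bijections $\pi$ only. Then $l=\min\{l_{\rm perm},n_{\min}\}$ and $l_{\rm perm}\le N/2$. Hence

$$l_{\rm perm}=l\ \text{ if } l<n_{\min},\qquad\text{and always}\quad l_{\rm perm}\le \frac{N}{2n_{\min}}\,l. \tag{2}$$

CDZ do not specify the naming. Their proof counts the vertices whose fitted center is far from their population center, in the manner of Rohe et al. (2011). That count dominates $l$. To pass to $l_{\rm perm}$, Lei and Rinaldo (2015) impose a condition on the community sizes, which CDZ omit.

## 3. Main results

### 3.1 Maximum likelihood estimation and the algorithm

Define

$$H=iw_i(A-A^T)+w_r(A+A^T)+w_c(J-I),$$

$$w_i=\log\frac{1-\eta}{\eta},\qquad w_r=\log\frac{p^2(1-q)^2}{4\eta(1-\eta)q^2(1-p)^2},\qquad w_c=2\log\frac{1-p}{1-q}.$$

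Equation (3) of CDZ interchanges $1-p$ and $1-q$ in $w_r$; we use the corrected weight of Zhang et al. (2025). The next result motivates $H$. The error bound does not depend on it, but we give a short proof in Appendix A.

**Theorem 1 (MLE on DSBM; CDZ, Theorem 1).** *Encode a labelling by $\mathbf x\in\{i,1\}^N$, with $\mathbf x_j=i$ on $\mathcal C_1$. A labelling maximizes the likelihood if and only if it maximizes $\mathbf x^*H\mathbf x$.*

**Algorithm 1 (CDZ).** Compute a top eigenvector $\hat{\mathbf v}$ of $H$. Split its entries, viewed as points of the plane, into two clusters by $k$-means.

The $k$-means cost of a partition is the squared distance from $\hat{\mathbf v}$ to the space of vectors that are constant on each part. An output is *$(1+\epsilon)$-approximate* if its cost is at most $1+\epsilon$ times the minimum.

### 3.2 Error bound of Algorithm 1

The mean of an off-diagonal entry $H_{jk}$ is $a$ inside a community and $b$ for $j\in\mathcal C_1$, $k\in\mathcal C_2$, where

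$$a=w_rp+w_c,\qquad b=w_rq+w_c+iw_i(1-2\eta)q.$$

Set

$$K=\begin{pmatrix}n_1a&\sqrt{n_1n_2}\,b\\ \sqrt{n_1n_2}\,\bar b&n_2a\end{pmatrix},\qquad \Delta=\frac12\sqrt{(n_1-n_2)^2a^2+4n_1n_2|b|^2}.$$

The eigenvalues of $K$ are $Na/2\pm\Delta$. Let $(x_1,x_2)$ be a top eigenvector of $K$. Let $\mathbf v\in\mathbb C^N$ be the unit vector equal to $x_1/\sqrt{n_1}$ on $\mathcal C_1$ and $x_2/\sqrt{n_2}$ on $\mathcal C_2$, and let $d$ be the distance between these two values. These are the $\Delta$ and $d$ of CDZ, Appendix C.1. We assume $d\Delta>0$, since otherwise the bound is vacuous. This forces $w:=\sqrt{w_r^2+w_i^2}>0$.

**Theorem 2 (Error bound).** *Let $\epsilon\ge0$ and $\epsilon_0>0$, and put*

$$C=(2+\epsilon_0)\,w\left(\frac{\log N}{Np_{\max}}+1\right).$$

*With probability at least $1-N^{-\epsilon_0}$, every $(1+\epsilon)$-approximate output of Algorithm 1 satisfies*

$$\frac{l(\sigma,\hat\sigma)}{N}\le B:=\frac{64(2+\epsilon)C^2p_{\max}\log N}{d^2\Delta^2}. \tag{3}$$

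*The constant $64$ can be lowered to $36$, and to $16$ if $N\ge16$. On the same event, $l_{\rm perm}/N\le B$ provided that $B\le n_{\min}/N$, or that $N\ge16$ and $n_{\min}\ge N/8$.*

Inequality (3) is inequality (7) of CDZ, with the constant $C$ of their (13). Their standing assumption $Np_{\max}=\Omega(\log N)$ is needed only to say that $C=\Theta(w)$.

The proviso $B\le n_{\min}/N$ asks only that the bound be as good as placing all vertices in one cluster. Moreover, whenever $n_{\min}=\Omega(N)$, (2) gives (3) for $l_{\rm perm}$ after multiplying $C$ by a constant.

In the symmetric model the dependence on $\eta$, which CDZ read from a plot, has a closed form (Appendix B.3).

**Corollary 3.** *Fix $\epsilon$ and $\epsilon_0$. In DSBM$(N/2,N/2,p,p,\eta)$ with $\eta<1/2$ and $Np=\Omega(\log N)$, with probability at least $1-N^{-\epsilon_0}$,*

$$\frac{l_{\rm perm}}N=O\left(\frac{\log N}{(1-2\eta)^2Np}\right).$$

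Finally, (3) cannot hold for $l_{\rm perm}$ with arbitrary community sizes (Appendix C).

**Proposition 4.** *Fix $\epsilon$ and $\epsilon_0$, and let $n_1=1$, $p=q=N^{-1/2}$ and $\eta=1/4$. Then $B\to0$ as $N\to\infty$. However, there is $c>0$ such that for all large $N$, with probability at least $c$, every optimal $k$-means output has $l_{\rm perm}\ge cN$.*

## 4. Perturbation analysis on Algorithm 1

Write

$$R=H-\mathbb EH,\qquad s=\operatorname{dist}(\hat{\mathbf v},\mathbb C\mathbf v).$$

The proof has three steps:

(i) bound $s$ in terms of $\|R\|$;

(ii) bound $\|R\|$ with high probability;

(iii) bound $l$ in terms of $s$.

### 4.1 Bounding perturbation on the top eigenvector

The first lemma comes from substituting $\hat{\mathbf v}$ into the eigenvalue equation of $\mathbb EH$. It is proved in Appendix B.1.

**Lemma 5.** $s\le 2\|R\|/\Delta$.

### 4.2 Bounding the random perturbation

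The second lemma is the count of closed walks. It is proved in Appendix B.2.

**Lemma 6.** *For every $\epsilon_0>0$, with $C$ as in Theorem 2,*

$$\mathbb P\left(\|R\|\ge C\sqrt{Np_{\max}\log N}\right)\le 2N^{-1/4-\epsilon_0}.$$

### 4.3 Proof of Theorem 2

Let $\hat S$ be the space of vectors that are constant on each output cluster. We estimate $\operatorname{dist}(\mathbf v,\hat S)$ from both sides.

*From above.* Multiples of $\mathbf v$ are constant on each community, so the true partition has cost at most $s^2$. Hence $\operatorname{dist}(\hat{\mathbf v},\hat S)\le\sqrt{1+\epsilon}\,s$. By (1), $\mathbf v$ is at distance $s$ from $(\hat{\mathbf v}^*\mathbf v)\hat{\mathbf v}$, and $|\hat{\mathbf v}^*\mathbf v|\le1$. Therefore

$$\operatorname{dist}(\mathbf v,\hat S)^2\le(1+\sqrt{1+\epsilon})^2s^2\le2(2+\epsilon)s^2.$$

*From below.* In each output cluster, pair every minority vertex with its own majority vertex. This gives $l$ disjoint pairs. On each pair, the two entries of $\mathbf v$ are $d$ apart, while those of any $\mathbf z\in\hat S$ are equal. So each pair contributes at least $d^2/2$ to $\|\mathbf v-\mathbf z\|^2$, and

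$$\operatorname{dist}(\mathbf v,\hat S)^2\ge l\,d^2/2.$$

Combining the two estimates with Lemma 5,

$$l\le\frac{4(2+\epsilon)s^2}{d^2}\le\frac{16(2+\epsilon)\|R\|^2}{d^2\Delta^2}. \tag{4}$$

If $N\ge16$, then $2N^{-1/4}\le1$, and Lemma 6 gives (3) with constant $16$. If $2\le N<16$, apply Lemma 6 with $\epsilon_0+1$. The failure probability is then at most $N^{-\epsilon_0}$, and $C$ grows by a factor of at most $3/2$, which gives constant $36$. The claims about $l_{\rm perm}$ follow from these two constants and (2). ∎

## 5. Concluding remarks and discussions

The likelihood weights enter the proof only through the inequality $a\ge0$. Theorem 2 therefore holds for any real weights with $a\ge0$. If $a<0$, it applies to $-H$, that is, to the bottom eigenvector of $H$. This is the end of the spectrum that CDZ select in that case, so the weight printed in their equation (3) is covered too.

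The notation section of CDZ orders eigenvalues by modulus, whereas their relaxation and their use of Weyl's inequality require the algebraic order used here. For $N\ge4$, the largest and smallest eigenvalues of $\mathbb EH$ sum to at least $\Delta'=\min\{\Delta,(N-2)a\}$, by Appendix B.1. The two orders thus select the same eigenvector of $H$ when $2\|R\|<\Delta'$, and otherwise $s\le1\le2\|R\|/\Delta'$. For the variant of Algorithm 1 that takes the eigenvalue of largest modulus, our proof therefore gives (3) with $\Delta'$ in place of $\Delta$.

We have not tried to remove the factor $\log N$. Sharper norm bounds are known (Lei and Rinaldo, 2015; Bandeira and van Handel, 2016), with longer proofs.

## Appendix A. Proof of Theorem 1

Fix a pair $j<k$. Let $f_0$, $f_+$ and $f_-$ be the log-probabilities of its observed state when $\mathbf x_j=\mathbf x_k$, when $(\mathbf x_j,\mathbf x_k)=(i,1)$, and when $(\mathbf x_j,\mathbf x_k)=(1,i)$, respectively. Then

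$$H_{jk}=(2f_0-f_+-f_-)+i(f_+-f_-).$$

Indeed, both sides equal $w_c$ if there is no edge, and $w_c+w_r\pm iw_i$ for the two orientations of an edge.

The pair contributes $2\Re(\bar{\mathbf x}_jH_{jk}\mathbf x_k)$ to $\mathbf x^*H\mathbf x$. In the three cases this is $2\Re H_{jk}$, $2\Im H_{jk}$ and $-2\Im H_{jk}$. Each equals $4f-2(f_++f_-)$, where $f$ is the log-probability for that case. Summing over pairs, $\mathbf x^*H\mathbf x$ is four times the log-likelihood plus a term independent of $\mathbf x$. ∎

## Appendix B. Proofs in perturbation analysis

### B.1 Proof of Lemma 5

Since $4\eta(1-\eta)\le1$ and relative entropy is nonnegative,

$$a=p\log\frac1{4\eta(1-\eta)}+2\left(p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\right)\ge0.$$

The matrix $\mathbb EH+aI$ acts as $K$ on the span of the two normalized community indicators, and vanishes on its orthogonal complement. Its eigenvalues are thus $Na/2\pm\Delta$ and $N-2$ zeros. So $\mathbf v$ is a top eigenvector of $\mathbb EH$, and its eigenvalue $\lambda$ exceeds all the others by at least $\Delta$.

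We finish as in Yu et al. (2015). Let $\hat\lambda$ be the largest eigenvalue of $H$. The quadratic forms of $H$ and $\mathbb EH$ differ by at most $\|R\|$ on the unit sphere, hence so do their maxima $\hat\lambda$ and $\lambda$. Expanding $\hat{\mathbf v}$ in an eigenbasis of $\mathbb EH$ gives

$$\Delta s\le\|(\lambda I-\mathbb EH)\hat{\mathbf v}\|=\|(\lambda-\hat\lambda)\hat{\mathbf v}+R\hat{\mathbf v}\|\le2\|R\|.\qquad∎$$

### B.2 Proof of Lemma 6

Put $X=R/(2w)$, $D=Np_{\max}$ and $L=\log N$. For $j\ne k$, the modulus of $H_{jk}-w_c$ is $w$ if the pair carries an edge and $0$ otherwise. So $X$ is Hermitian with zero diagonal, and its entries above the diagonal are independent and centered, with

$$|X_{jk}|\le1,\qquad \mathbb E|X_{jk}|^2\le p_{\max}/4.$$

Expand $\mathbb E\operatorname{Tr}X^m$ as the sum of $\mathbb E[X_{j_0j_1}\cdots X_{j_{m-1}j_m}]$ over closed walks $j_0,\dots,j_m=j_0$ in the complete graph. Each walk partitions its steps $\{1,\dots,m\}$ into blocks, two steps sharing a block when they use the same undirected edge. The expectation factors over the blocks. Fix a partition with $r$ blocks.

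- If some block is a singleton, each walk with this partition contributes $0$. Otherwise each contributes at most $(p_{\max}/4)^r$ in modulus.
- At most $N^{r+1}$ walks have this partition. Choose $j_0$ and the endpoint of the first step of each block. Every other step leaves a known vertex along a known edge, so it is forced.

Let $\nu(m,r)$ count the partitions of $\{1,\dots,m\}$ into $r$ blocks of size at least two, with $\nu(0,0)=1$. Then

$$|\mathbb E\operatorname{Tr}X^m|\le N\sum_r\nu(m,r)(D/4)^r,\qquad \sum_m\nu(m,r)\frac{\theta^m}{m!}=\frac{(e^\theta-1-\theta)^r}{r!},$$

where the identity follows by expanding $(\theta^2/2!+\theta^3/3!+\cdots)^r$. Since $X$ is bounded, we may sum over $m$ to get, for $\theta\ge0$,

$$\mathbb Ee^{\theta\|X\|}\le\mathbb E\operatorname{Tr}\left(e^{\theta X}+e^{-\theta X}\right)\le2N\exp\left(\frac D4(e^\theta-1-\theta)\right). \tag{5}$$

Take $\theta=2\sqrt{DL}/(D+L)\le1$. Then $e^\theta-1-\theta\le(e-2)\theta^2\le\frac34\theta^2$ and $D\theta^2/4\le L$, so (5) is at most $2N^{7/4}$. By the definition of $C$, the event $\|R\|\ge C\sqrt{DL}$ is exactly the event $\theta\|X\|\ge(2+\epsilon_0)L$. By Markov's inequality, its probability is at most $2N^{7/4}N^{-2-\epsilon_0}$. ∎

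### B.3 Proof of Corollary 3

Here $\Delta=N|b|/2$, and $\mathbf v$ takes the values $b/(|b|\sqrt N)$ and $1/\sqrt N$. Hence

$$d\Delta=\frac{\sqrt N}2\,\bigl|b-|b|\bigr|\ge\frac{\sqrt N}{2}\,\Im b=\frac{\sqrt N}2\,w_i(1-2\eta)p.$$

Also $w_r\ge0$ and $w_i-w_r=\log(4(1-\eta)^2)\ge0$, so $C=O(w_i)$. Substitute into (3), noting that $l_{\rm perm}=l$ by (2). ∎

## Appendix C. Proof of Proposition 4

The idea is that $k$-means gains more by splitting the large community than by isolating the single vertex. Put $D=Np=\sqrt N$ and $\mathbf e=N^{-1/2}(1,\dots,1)^T$. The weights $w_r,w_i$ are positive constants and $w_c=0$. Thus $a=w_rp$, and $b/a\neq1$ is a constant.

**The bound tends to zero.** We have $\Delta\sim Na/2$ and $\lambda\sim Na$. Let $\alpha$ and $\beta$ be the values of $\mathbf v$ on $\mathcal C_1$ and $\mathcal C_2$, with the phase chosen so that $\beta>0$. The eigenvalue equation $\lambda\alpha=(N-1)b\beta$ gives $\alpha/\beta\to b/a$. Since $\|\mathbf v\|=1$, it follows that $\|\mathbf v-\mathbf e\|=O(N^{-1/2})$ and $d^2=\Theta(1/N)$. Thus $B=O(\log N/\sqrt N)$.

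**Linearizing the eigenvector.** Write $H=aJ+F+R$, where $F=\mathbb EH-aJ$ has norm $O(p\sqrt N)=O(1)$. By Lemmas 5 and 6, with probability $1-o(1)$ and for a suitable phase of $\hat{\mathbf v}$,

$$\|R\|=O\bigl(\sqrt{D\log N}\bigr),\qquad\|\hat{\mathbf v}-\mathbf e\|=O\bigl(\sqrt{(\log N)/D}\bigr),\qquad\hat\lambda>0.$$

Set

$$\mathbf z=\sqrt{N/D}\,(\hat\lambda\hat{\mathbf v}-aJ\hat{\mathbf v})=\sqrt{N/D}\,(R+F)\hat{\mathbf v},\qquad\mathbf y=\sqrt{N/D}\,R\mathbf e.$$

Then $\|\mathbf z-\mathbf y\|=O(\sqrt{N/D}\,\log N)=o(\sqrt N)$.

The vector $\mathbf z$ is a nonzero multiple of $\hat{\mathbf v}$ plus a constant vector, so it has the same optimal partitions. Let $P$ denote the orthogonal projection onto the vectors constant on each part of a partition. The optimal partitions maximize $\|P\mathbf z\|$, and therefore maximize $\|P\mathbf y\|$ up to $o(\sqrt N)$.

**Moments of $\mathbf y$.** Each $\sqrt D\,y_j$ is a sum of $N-1$ independent, centered, bounded variables. These have variance $O(p)$, and their real parts have variance $w_r^2p(1-p)$. Hence, uniformly in $j$,

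$$\mathbb E|y_j|^4=O(1),\qquad\mathbb E(\Re y_j)^2\to w_r^2.$$

By Hölder's inequality, $\mathbb E|\Re y_j|$ is bounded away from zero. Also $\sum_jy_j=2D^{-1/2}\sum_{j<k}\Re R_{jk}$ has second moment $O(N)$.

Apply the Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ to $Z=N^{-1}\sum_j|\Re y_j|$, and Markov's inequality to $\sum_j|y_j|^4$ and $|\sum_jy_j|^2$. We obtain constants $c_1,M>0$ such that, with probability bounded away from zero, the linearization holds together with

$$\sum_j|\Re y_j|\ge c_1N,\qquad\sum_j|y_j|^4\le MN,\qquad\Bigl|\sum_jy_j\Bigr|\le N^{3/4}.$$

**Both optimal clusters are large.** On this event, the partition by the sign of $\Re y_j$ has $\|P\mathbf y\|\ge c_1\sqrt N$, as one sees by taking the inner product of $\mathbf y$ with the vector of signs.

Now consider a partition with a part $T$ of size at most $\delta N$, where $\delta\le1/2$. By Cauchy–Schwarz, the restriction $\mathbf y_T$ has norm at most $(\delta M)^{1/4}\sqrt N$. So

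$$\|P\mathbf y\|\le\|\mathbf y_T\|+\frac{N^{3/4}+\sqrt{|T|}\,\|\mathbf y_T\|}{\sqrt{N-|T|}}\le2(\delta M)^{1/4}\sqrt N+o(\sqrt N).$$

Fix $\delta$ with $2(\delta M)^{1/4}<c_1$. For large $N$ such a partition is not optimal, so both clusters of an optimal partition have more than $\delta N$ vertices. Whichever of them is named $\mathcal C_1$ contains at least $\delta N-1$ vertices of $\mathcal C_2$. Hence $l_{\rm perm}\ge\delta N-1$. ∎
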